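# MGD: A Mean-Gap Discretization That Makes Classification as Efficient as Regression for Every Backbone in Watch Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Watch time is often predicted by cutting its range into buckets and training one binary classifier per threshold. We determine when this needs fewer samples than direct regression, and where the thresholds should go. We study logistic heads on a shared scalar score, learned from an arbitrary and possibly non-convex class, in the regime where the signal per sample is weak.

We prove that classification is always at least as sample-efficient as least squares on one particular transform of the watch time, the first principal component of the threshold labels. For high-capacity backbones the two are exactly as efficient. This singles out one rule, the mean-gap discretization (MGD), whose bucket width at $t$ is proportional to

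$$\mathbb E[y\mid y>t]-\mathbb E[y\mid y\le t].$$

As the buckets become fine, MGD is never less efficient than direct regression, for any backbone and any way in which the score acts on the watch time. Every other spacing has worst-case efficiency zero, including equal width and equal frequency unless the watch time is uniform. We also give an exact version for finitely many buckets and a personalized version for strong signals.

## 1 Introduction

Short-video recommenders rank candidates by predicted watch time, a label that is noisy and long-tailed. The CREAD framework of Sun et al. (2024) replaces this label by the indicators $\mathbf 1(y>t_m)$, fits them by cross-entropy, and restores a prediction from the fitted probabilities. In their experiments it outperforms direct regression, and its accuracy depends on the thresholds.

To choose the thresholds, Sun et al. bound a learning error and a restoration error for tabular inputs, and minimize a tuned combination of the two bounds. This leaves two questions open. Upper bounds cannot show that classification is better than regression, or that one discretization is better than another. A tabular model also has no shared representation, so it cannot show how the thresholds affect what a network learns.

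We answer both questions for shared-score models with weak signals. This is a natural regime for watch time: the pairwise ranking accuracies reported by Sun et al. lie between 0.53 and 0.67. The main obstacle is that there is no formula for the learning curve of a general backbone. We avoid computing it by showing that classification and regression sit at two points of the *same* monotone curve, and then ordering these points.

Our contributions are as follows.

- **An exact efficiency formula.** For every discretization we find the sharp sample efficiency, over all backbones, of classification relative to regression (Theorem 4.3 and Corollary 4.4).
- **A unique safe discretization.** Exactly one spacing of the thresholds never loses to direct regression. It has a closed form, depends only on the watch time distribution, and needs no trade-off parameter (Theorem 4.6).
- **Extensions.** We treat general weak dependence (Theorem 4.5), finitely many buckets (Theorem 4.7), and strong signals in smooth parametric models (Theorem 4.8).

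## 2 Related Works

### 2.1 Watch Time Prediction

D2Q (Zhan et al. 2022) regresses on watch time quantiles within duration groups. TPM (Lin et al. 2023) asks conditional binary questions along a tree. CREAD asks cumulative questions and interpolates between equal-width and equal-frequency thresholds. Ma et al. (2026) criticize cumulative losses for treating dependent labels as independent, and express the discrepancy as a Kullback–Leibler divergence. Our results give the cost of this dependence in samples and show that the thresholds control it.

### 2.2 Regression by Classification

The advantage of classification has been attributed to easier optimization (Imani et al. 2026), to implicit bias in two-layer networks (Stewart et al. 2023), and to feature entropy (Zhang et al. 2023). Xu et al. (2022) expand the population softmax loss under weak dependence and relate its optimal features to maximal correlation. We use a similar expansion for the *empirical* loss, where fitting noise has a leading-order effect. We are not aware of an earlier comparison of sample sizes that holds for every backbone.

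### 2.3 Efficiency and Universality

Our model for a "never worse" theorem is that of Chernoff and Savage (1958) for rank tests. Principal components of threshold indicators go back to Guttman (1950) and Durbin and Knott (1972). The closest antecedents of MGD are in goodness-of-fit testing, where a quadratic statistic is weighted so that a chosen score becomes its leading component (de Wet and Venter 1973; Gregory 1980). We borrow that device. What is new is that the leading component governs *learning over an arbitrary class*.

Equivalences between nonlinear and linear observations are known for convex estimators with Gaussian designs (Thrampoulidis, Abbasi, and Hassibi 2015). Montanari and Saeed (2022) prove universality of empirical risk minimization in the feature distribution. Our Gaussian comparison uses the Lindeberg method with a smoothed maximum, following Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013).

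## 3 Method

**Notations.** The sample $(x_i,y_i)_{i\le N}$ is i.i.d., with $x\sim\mu$ and $y\in[0,T_{\max}]$. We write $\Psi$ for the baseline law of the watch time and for its CDF. Inner products and norms are in $L^2(\Psi)$ for functions of $y$, and in $L^2(\mu)$ for functions of $x$. A function is *standardized* if it has mean 0 and variance 1, and $\bar y$ is the standardized watch time.

A discretization $\mathcal D$ has thresholds $t_1<\dots<t_{M-1}$. They define $M\ge2$ right-closed buckets, each of positive $\Psi$-mass. The space of centered functions that are constant on each bucket is $V_{\mathcal D}$.

### 3.1 Overall Framework

**Data.** An unknown standardized score $f(x)$ acts on the watch time through an unknown family of laws $P_z$:

$$y\mid x\sim P_{\delta f(x)},\qquad \|P_z-\Psi-z\,s\Psi\|_{TV}=o(z)\quad(z\to0).\tag{1}$$

Here $\delta$ is the signal strength, and the centered function $s\in L^2(\Psi)$ is the *link*. It can describe a change in the skip rate, in the scale, in the tail, or in several of these. Every bounded centered $s$ occurs, through $P_z=(1+zs)\Psi$.

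**Backbone.** A backbone is a finite set $\mathcal H$ of candidate scores. For example, a network with $p$ weights at fixed precision has $\log|\mathcal H|=O(p)$. All methods below fit their own slopes and intercepts, so we take the members of $\mathcal H$ to be standardized and distinct in $L^2(\mu)$, with $\mathcal H=-\mathcal H$. We assume that $f$ and all $h\in\mathcal H$ are bounded by a fixed constant. We do not assume $f\in\mathcal H$.

Since $f$ is bounded and centered, (1) implies

$$\sup_x\|P(\cdot\mid x)-\Psi\|_{TV}=O(\delta),\qquad \|\mathrm{law}(y)-\Psi\|_{TV}=o(\delta).\tag{2}$$

**Regime.** An *instance* is any sequence $(\mu,f,\mathcal H,\delta)$, indexed by $N$, such that

$$\delta\to0,\qquad R^2:=N\delta^2\gg\log N,\qquad L:=\log|\mathcal H|=o(N\delta^{3/2}).\tag{3}$$

The usual sample size $N\asymp L/\delta^2$ for learning a finite class satisfies the last condition. The family $P_z$, the discretization, and the loss weights stay fixed as $N\to\infty$.

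### 3.2 Model Training

**Classification.** Head $m$ is trained on the samples with $y\in S_m$ and predicts whether $y\in S_m^+$. We consider two encodings.

- *Cumulative labels*, as in CREAD. Here $S_m=[0,T_{\max}]$ and $S_m^+=\{y>t_m\}$, with any weights $\lambda_m>0$. CREAD uses equal weights.
- *Conditional labels*. The buckets are the leaves of a binary tree. At internal node $m$, the set $S_m$ is the union of the buckets below it, $S_m^+$ is the union of those below its right child, and $\lambda_m=1$.

The learned score $\hat h$ minimizes over $\mathcal H$ the cross-entropy

$$\mathcal L(h)=\inf_{a,b}\sum_{m=1}^{M-1}\lambda_m\sum_{i:\,y_i\in S_m}\Big[\log\big(1+e^{a_mh(x_i)+b_m}\big)-\mathbf 1(y_i\in S_m^+)\big(a_mh(x_i)+b_m\big)\Big].$$

**Regression.** For a bounded standardized transform $g$, *regression on $g$* minimizes $\inf_{a,b}\sum_i(g(y_i)-ah(x_i)-b)^2$ over the same backbone. Direct regression is the case $g=\bar y$. Ties are broken arbitrarily in both methods.

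**Restoration.** We measure a method by

$$\mathrm{acc}=|\langle\hat h,f\rangle|.$$

By (1), the best affine restoration of $\mathbb E[y\mid x]$ from $\hat h$ has mean squared error $\delta^2\langle s,y\rangle^2(1-\mathrm{acc}^2)+o(\delta^2)$.

### 3.3 Challenges of Discretization

Each head lets the backbone see more signal, but it also gives the backbone another noisy target to fit. Cumulative labels are positively correlated, so heads with nearby thresholds reward fitting the *same* noise. The spacing of the thresholds therefore decides which target dominates training. The next section identifies that target.

## 4 The Efficiency of a Discretization

We first reduce the classification loss to a family of regression problems. We then derive sharp accuracy bounds and use them to select the discretization.

### 4.1 Decomposition of the Classification Loss

Let $\alpha_m=\Psi(S_m)$ and $p_m=\Psi(S_m^+)/\alpha_m$. Define the standardized labels and the *label operator* by

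$$\xi_m=\frac{\mathbf 1_{S_m^+}-p_m\mathbf 1_{S_m}}{\sqrt{\alpha_mp_m(1-p_m)}},\qquad Kg=\sum_m\lambda_m\langle g,\xi_m\rangle\,\xi_m .$$

The $\xi_m$ form a basis of $V_{\mathcal D}$. We rescale the weights so that the top eigenvalue of $K$ is 1, which does not change $\hat h$. Put

$$\mathcal E=\Big\{\sum_mu_m\sqrt{\lambda_m}\,\xi_m:\ |u|=1\Big\}=\{g\in V_{\mathcal D}:\langle g,K^{-1}g\rangle=1\},$$

$$Z_g(h)=\frac1{\sqrt N}\sum_ih(x_i)g(y_i).$$

For regression on $g$, put $\mathcal E=\{g,-g\}$.

**Lemma 4.1.** *Under (2) and (3), both classification and regression satisfy*

$$\max_{g\in\mathcal E}Z_g(\hat h)\ \ge\ \max_{h\in\mathcal H}\max_{g\in\mathcal E}Z_g(h)-o_P(R).$$

Thus classification selects a label transform from the ellipsoid $\mathcal E$ and regresses on it. To evaluate each such regression, let $W$ be the centered Gaussian process with $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$, and let $F_g(x)=\mathbb E[g(y)\mid x]/\delta$.

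**Lemma 4.2.** *Under (2) and (3), for each fixed $\tau\in\mathbb R$ and uniformly over $g\in\mathcal E$,*

$$\max_h\big[Z_g(h)+\tau R\langle h,f\rangle\big]=\mathbb E\max_h\big[R\langle h,F_g+\tau f\rangle+\|g\|\,W(h)\big]+o_P(R).$$

The proofs are in Appendices A.1 and A.2.

### 4.2 Accuracy Bounds of Discretization

The backbone enters the analysis only through

$$\Lambda(r)=\mathbb E\max_{h\in\mathcal H}\big[r\langle h,f\rangle+W(h)\big],\qquad q=\Lambda',\qquad \omega=\Lambda(0).$$

The function $\Lambda$ is convex, even, and 1-Lipschitz. It is differentiable because the maximizer is almost surely unique. Hence the *learning curve* $q$ is odd and nondecreasing. The Gaussian width $\omega\ge0$ measures the capacity of the backbone to fit noise.

On a given instance, we say that a method has *information at least $i$*, respectively *at most $i$*, if for every $\varepsilon>0$,

$$\mathrm{acc}\ge q\big(R(\sqrt i-\varepsilon)\big)-o_P(1),\qquad\text{respectively}\qquad \mathrm{acc}\le q\big(R(\sqrt i+\varepsilon)\big)+o_P(1).$$

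It has information *exactly* $i$ if both hold. Since $R=\delta\sqrt N$, information acts as a multiplier on the sample size.

Let $e_{\mathcal D}$ be the squared norm of the projection of $s$ on the top eigenspace of $K$. Let $I_{\mathcal D}\ge e_{\mathcal D}$ be the squared norm of its projection on $V_{\mathcal D}$, which is the Fisher information of the bucket index.

**Theorem 4.3.** *Under (1), the following hold on every instance.*

*(a) Regression on $g$ has information exactly $\langle s,g\rangle^2$.*

*(b) Classification has information at least $e_{\mathcal D}$ and at most $I_{\mathcal D}$.*

*(c) If $\omega/R\to\infty$, classification has information exactly $e_{\mathcal D}$.*

*(d) Suppose $I_{\mathcal D}>e_{\mathcal D}$, $\omega\le CR$, and $q(R\sqrt{e_{\mathcal D}})\ge q_0>0$. Then classification has information at least $e_{\mathcal D}+c$, where $c>0$ depends only on $K$, $s$, $C$, and $q_0$.*

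*Proof.* See Appendix A.3.

The unknown curve $q$ cancels when two methods are compared.

**Corollary 4.4 (sharp efficiency).** *Suppose $\langle s,g\rangle\ne0$. Run classification on $N$ samples and regression on $g$ on $\lfloor\rho N\rfloor$ samples, where $\rho>0$.*

*(a) If $\rho<e_{\mathcal D}/\langle s,g\rangle^2$, then $\mathrm{acc}_{\rm cls}\ge\mathrm{acc}_{\rm reg}-o_P(1)$ on every instance.*

*(b) If $\rho>e_{\mathcal D}/\langle s,g\rangle^2$, then on some instance $\mathrm{acc}_{\rm cls}\to0$ and $\mathrm{acc}_{\rm reg}\to1$ in probability.*

*Proof.* See Appendix A.4.

We therefore call $e_{\mathcal D}/\langle s,\bar y\rangle^2$ the *efficiency* of the discretization relative to direct regression.

**Discussion.** The two encodings behave differently.

- *Conditional labels.* For two distinct nodes, either the sets $S_m$ are disjoint, or one $\xi_m$ is constant on the support of the other. So the $\xi_m$ are orthonormal and $e_{\mathcal D}=I_{\mathcal D}$. Without knowing the link, classification matches regression on the best transform in $V_{\mathcal D}$, for every backbone.
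- *Cumulative labels.* The top eigenspace is spanned by one standardized nondecreasing function $g_{\mathcal D}$ (Lemma A.1), which we call the *principal transform*. So $e_{\mathcal D}=\langle s,g_{\mathcal D}\rangle^2$. Classification is never worse than regression on $g_{\mathcal D}$, and part (d) gives a strict gain at moderate capacity. At high capacity, treating the labels as independent costs exactly $I_{\mathcal D}-e_{\mathcal D}$.

At high capacity, the equivalence with regression on $g_{\mathcal D}$ does not need the single-score model.

**Theorem 4.5.** *Use cumulative labels, and assume only (2), (3), and $\omega/R\to\infty$. Suppose $\mathbb E[g_{\mathcal D}(y)\mid x]=\delta\theta_0f(x)+o(\delta)$ in $L^2(\mu)$, with $f$ standardized and $\theta_0>0$ fixed. Then classification and regression on $g_{\mathcal D}$ both have information exactly $\theta_0^2$.*

*Proof.* See Appendix A.3.

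### 4.3 MGD Approach

From now on we use cumulative labels. To match direct regression for every link, the principal transform must be the watch time itself. Define the *mean gap*

$$G(t)=\mathbb E_\Psi[y\mid y>t]-\mathbb E_\Psi[y\mid y\le t].$$

Suppose that $\Psi$ is continuous and strictly increasing on $[0,T_{\max}]$, with $\Psi(0)=0$. Then $G$ is continuous and positive, with limits $\mathbb E_\Psi y$ and $T_{\max}-\mathbb E_\Psi y$ at the two ends. The **mean-gap discretization** places the thresholds by

$$\int_0^{t_m}\frac{dt}{G(t)}=\frac mM\int_0^{T_{\max}}\frac{dt}{G(t)}.\tag{4}$$

Following Sun et al., we describe a general spacing by $t_m=\Psi^{-1}(\gamma(m/M))$, where the calibrating function $\gamma$ is an increasing bijection of $[0,1]$. Rule (4) corresponds to one such function, which we denote by $\gamma^*$.

**Theorem 4.6 (uniqueness of MGD).** *Let $\Psi$ be as above and let the weights be equal. For every $\gamma$ and every link with $\langle s,\bar y\rangle\neq0$, the efficiency converges as $M\to\infty$ to a limit $\mathrm{Eff}(\gamma,s)$.*

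*(a) $\mathrm{Eff}(\gamma^*,s)=1$ for every such link.*

*(b) If $\gamma\ne\gamma^*$, then $\mathrm{Eff}(\gamma,\bar y)<1$, and $\mathrm{Eff}(\gamma,s)=0$ for some bounded link $s$.*

*Proof.* See Appendix A.5.

In terms of samples, fix a link and $\rho<1$. With enough buckets, MGD on $N$ samples is asymptotically at least as accurate as direct regression on $\rho N$ samples. The number of buckets needed does not depend on the backbone.

For any other spacing and any $\rho>0$, there are a link and an instance with the opposite behavior. For all large $M$, classification learns nothing from $N$ samples, while direct regression recovers the score from $\rho N$.

If the loss may be reweighted, no limit in $M$ is needed. Let $w_m$ be the $\Psi$-mean of $y$ in bucket $m$, and let $y_{\mathcal D}$ equal $w_m$ on that bucket.

**Theorem 4.7.** *For any $\Psi$ and any discretization, $g_{\mathcal D}$ is the standardization of $y_{\mathcal D}$ if and only if*

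$$\lambda_m\ \propto\ \frac{w_{m+1}-w_m}{G(t_m)}.\tag{5}$$

*With these weights the efficiency is at least $\big(1-\|s\|\,\|y-y_{\mathcal D}\|/|\langle s,y\rangle|\big)_+^2$.*

*Proof.* See Appendix A.5.

Under (5), only the restoration error $\|y-y_{\mathcal D}\|$ remains in the guarantee, and splitting a bucket can only decrease it.

### 4.4 Strong Signals

When the signal is strong, the marginal law no longer describes the noise at a given input. Rule (5) still works if it is applied to the conditional law.

In this subsection we drop (1)–(3) and the scalar score. Let $\phi_m(x;\Theta)\in(0,1)$ be smooth classifiers of any architecture, with $\Theta\in\mathbb R^p$. Assume that at the true parameter they equal $P(y>t_m\mid x)$. All quantities below are evaluated at that parameter.

Fix widths $\Delta_m>0$, and put

$$y_m=\mathbf 1(y>t_m),\qquad \tilde y=\sum_m\Delta_my_m,\qquad \hat y=\sum_m\Delta_m\phi_m.$$

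Give the $m$-th cross-entropy term the weight

$$\lambda_m(x)=\frac{\Delta_m}{\mathbb E[\tilde y\mid y>t_m,x]-\mathbb E[\tilde y\mid y\le t_m,x]},$$

held fixed under differentiation. Let $\mathbf A$ be the expected Hessian of this loss, and let $\mathbf B$ be the covariance of its gradient. Define

$$\mathbf Q=\mathbb E\big[\nabla\hat y\,\nabla\hat y^\top/\operatorname{Var}(\tilde y\mid x)\big].$$

In regular models, $\mathbf A^{-1}\mathbf B\mathbf A^{-1}$ is the asymptotic covariance of the classification estimator, and $\mathbf Q$ is the information matrix of optimally weighted least squares on $\tilde y$ (van der Vaart 1998, Chapter 5).

**Theorem 4.8.** *If $\mathbf A$ is finite and invertible, then $\mathbf B\preceq\mathbf A$ and $\mathbf Q\preceq\mathbf A$. Consequently, for every $v$ in the range of $\mathbf Q$,*

$$v^\top\mathbf A^{-1}\mathbf B\mathbf A^{-1}v\le v^\top\mathbf Q^+v .$$

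*Proof.* See Appendix A.6.

So classification has no larger asymptotic variance in any direction that regression can identify. Both sides of this comparison use weights computed from the true conditional law.

## 5 Comparison with Existing Discretizations

**Equal frequency.** The limiting principal transform is the standardized quantile $\Psi(y)$ (Appendix A.5). At high capacity, equal-frequency classification is therefore equivalent to regression on watch time quantiles, the target that D2Q uses within each duration group.

For the link $s=\bar y$, its limiting efficiency is

$$\operatorname{corr}(\Psi(y),y)^2=\frac{3\big(\int\Psi(1-\Psi)\,dt\big)^2}{\operatorname{Var}y}\le\frac{3(\mathbb Ey)^2}{\operatorname{Var}y}.$$

This is small when the standard deviation is much larger than the mean.

**Equal width.** This spacing agrees with MGD only if $G$ is constant. Differentiate the identity $\int_t^{T_{\max}}(y-\mathbb Ey)\,d\Psi=G\,\Psi(1-\Psi)$ with respect to $\Psi$. For constant $G$ this gives $t-\mathbb Ey=G\,(2\Psi(t)-1)$, so $\Psi$ is uniform.

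**An example.** Sun et al. illustrate their method with $\Psi(t)=(1-e^{-5t})/(1-e^{-5})$ on $[0,1]$. For this law,

$$G(t)=\frac{t}{1-e^{-5t}}-\frac{1-t}{e^{5(1-t)}-1}.$$

| Method | Width at $t$, up to a factor | Last width / first width | Worst-case efficiency |
|---|---|---|---|
| Equal width | $1$ | 1 | 0 |
| Equal frequency | $e^{5t}$ | 148 | 0 |
| MGD | $G(t)$ | 4.2 | **1** |

*Table 1: Three spacings for the truncated exponential law, as $M\to\infty$.*

The safe spacing lies between the two classical ones, which agrees with the intuition of Sun et al. However, it is not in their one-parameter family $\gamma(z)\propto1-e^{-\alpha z}$. That family gives widths of the form $a+be^{5t}$, which are entire functions, whereas $G$ has a pole at $t=2\pi i/5$.

## 6 Conclusion

With a shared score and a weak signal, a discretization determines one label transform. Classification is never less efficient than regression on that transform, and at high capacity it is exactly as efficient. The mean-gap rule is the only spacing for which the transform is the watch time itself.

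The results for arbitrary backbones concern exact minimizers of the cross-entropy, a scalar score, and the limit $N\to\infty$ at fixed $M$. They do not cover optimization effects, wide last layers, or the auxiliary losses of CREAD. We have not tested MGD empirically.

## A Proofs

Constants may depend on the fixed objects of Section 3, but not on $N$, $h$, or $g\in\mathcal E$. The functions in $\mathcal E$ are uniformly bounded and satisfy $b_0\le\|g\|\le1$ for a constant $b_0>0$.

### A.1 Proof of Lemma 4.1

Put $\eta=\delta+\sqrt{L/N}$. By (3), $\eta\to0$ and $\sqrt N\eta^2=o(R)$.

Fix a head and drop its index. By (2), Hoeffding's inequality, and a union bound, uniformly in $h$,

$$\frac1N\sum_{i:\,y_i\in S}\binom{1}{h(x_i)}\binom{1}{h(x_i)}^{\!\top}=\alpha I_2+O_P(\eta),\qquad \zeta:=\binom{Z_\xi(1)}{Z_\xi(h)}=O_P(\sqrt N\eta).\tag{6}$$

Also, $Z_\xi(1)$ has mean $o(R)$ and bounded variance, so $Z_\xi(1)=o_P(R)$.

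Write the logit of sample $i$ as $\log\frac p{1-p}+z_i$, where $z_i=\beta+ah(x_i)$. Relative to $a=\beta=0$, the loss of the head decreases by

$$D=\sum_{i:\,y_i\in S}\big[(\mathbf 1(y_i\in S^+)-p)z_i-\psi(z_i)\big],\qquad \psi(z)=\log(1-p+pe^z)-pz .$$

Near zero, $\psi(z)=\frac12p(1-p)z^2(1+O(|z|))$. Substitute $v=\sqrt{N\alpha p(1-p)}\,(\beta,a)$. On the disc $|v|\le4|\zeta|$ we have $\max_i|z_i|=O_P(\eta)$, so (6) gives, uniformly in $h$ and $v$,

$$D=\zeta\cdot v-\tfrac12|v|^2\,(1+O_P(\eta)).$$

The function $D$ is concave and vanishes at $v=0$. With probability tending to one, it is negative on the boundary of the disc for every $h$ with $\zeta\neq0$. Its global supremum is then attained in the disc, and

$$2\sup_vD=|\zeta|^2(1+O_P(\eta)).$$

If $\zeta=0$, both sides vanish by concavity.

Minimizing $\mathcal L(h)$ is the same as maximizing $\Gamma(h)=(2\sum_m\lambda_m\sup D_m)^{1/2}$. Uniformly in $h$,

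$$\Gamma(h)=\Big(\sum_m\lambda_m|\zeta_m|^2\Big)^{1/2}+O_P(\sqrt N\eta^2)=\Big(\sum_m\lambda_mZ_{\xi_m}(h)^2\Big)^{1/2}+o_P(R).$$

The last square root equals $\max_{g\in\mathcal E}Z_g(h)$. This proves the lemma for classification.

For regression on $g$, the decrease of the squared loss from $\sum_ig(y_i)^2$ is $\zeta^\top\hat\Sigma^{-1}\zeta$. Here $\zeta=(Z_g(1),Z_g(h))$, and $\hat\Sigma=I_2+O_P(\eta)$ is the matrix in (6) with $S=[0,T_{\max}]$. The same estimate for $\Gamma$ follows. ∎

### A.2 Proof of Lemma 4.2

*Concentration.* Changing one sample changes the left side by $O(N^{-1/2})$. By the bounded differences inequality, its deviation from its mean is sub-Gaussian with a bounded parameter.

The left side and its mean are $O(\sqrt N)$-Lipschitz in the unit vector $u$ that indexes $g$. A union bound over a $1/N$-net, which has $N^{O(1)}$ points, bounds the deviation by $O_P(\sqrt{\log N})=o_P(R)$ uniformly on $\mathcal E$. It remains to compare expectations.

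*Replacement.* Fix $g$. We have $\mathbb EZ_g(h)=R\langle h,F_g\rangle$. Put

$$X_i(h)=h(x_i)g(y_i)-\mathbb E[h(x)g(y)],\qquad Y_i=\|g\|\,W_i,$$

where the $W_i$ are independent copies of $W$, independent of the data. Both vectors are centered. By (2), their covariance matrices differ by $O(\delta)$ in each entry.

Let $\pi_h=R\langle h,F_g+\tau f\rangle$. For $0<\beta\le\sqrt N$, define

$$\Phi(z)=\beta^{-1}\log\sum_he^{\beta(z_h+\pi_h)},\qquad\text{so that}\qquad 0\le\Phi(z)-\max_h(z_h+\pi_h)\le L/\beta .$$

We replace $X_i$ by $Y_i$ in $\Phi(N^{-1/2}\sum_iX_i)$, one index at a time. Condition on the normalized sum $z$ of the other terms. Let $v$ be either $X_i/\sqrt N$ or $Y_i/\sqrt N$, and put $k(t)=\Phi(z+tv)$.

Let $p^t$ be the probability vector with $p_h^t\propto e^{\beta(z_h+\pi_h+tv_h)}$, and let $\bar v=\sum_hp_h^0v_h$. Then $k'(0)=\bar v$ has mean zero for both choices of $v$. The mean of $k''(0)=\beta\operatorname{Var}_{p^0}(v)$ differs between the two choices by $O(\beta\delta/N)$.

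The third derivative is $\beta^2$ times the third central moment of $v$ under $p^t$. Jensen's inequality gives $p_h^t\le p_h^0e^{\beta t(v_h-\bar v)}$. Hence, for $0\le t\le1$,

$$\mathbb E|k'''(t)|\le8\beta^2\sum_hp_h^0\,\mathbb E\big[|v_h|^3e^{\beta t(v_h-\bar v)}\big]=O(\beta^2N^{-3/2}).$$

The last step holds because $\beta\le\sqrt N$, and because $\sqrt Nv_h$ and $\sqrt N(v_h-\bar v)$ are either bounded or centered Gaussian with bounded variance.

We now apply Taylor's formula with integral remainder and sum over $i$. The two expected maxima differ by

$$O\big(L/\beta+\beta\delta+\beta^2/\sqrt N\big).$$

Let $\epsilon_N=(L/(N\delta^{3/2}))^{1/2}\to0$, and choose $\beta=\epsilon_N\sqrt{N\delta}$. The three terms become $\epsilon_NR$, $\epsilon_N\sqrt\delta\,R$, and $\epsilon_N^2R$. Each is $o(R)$. ∎

### A.3 Proofs of Theorems 4.3 and 4.5

Under (1), $F_g=\langle s,g\rangle f+o(1)$ uniformly in $x$ and in $g\in\mathcal E$. Lemma 4.2 therefore reads

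$$\max_h\big[Z_g(h)+\tau R\langle h,f\rangle\big]=\|g\|\,\Lambda\Big(R\,\frac{\langle s,g\rangle+\tau}{\|g\|}\Big)+o_P(R).\tag{7}$$

Let $\hat g\in\mathcal E$ maximize $Z_g(\hat h)$. After changing the signs of both $\hat h$ and $\hat g$ if necessary, we have $\langle s,\hat g\rangle\ge0$. Put

$$b=\|\hat g\|\in[b_0,1],\qquad \theta=\langle s,\hat g\rangle/b .$$

Since (7) is uniform, it applies to the random transform $\hat g$. Lemma 4.1 and (7) with $\tau=0$ give

$$Z_{\hat g}(\hat h)=b\Lambda(R\theta)+o_P(R),\tag{8}$$

$$b\Lambda(R\theta)\ge\max_{g\in\mathcal E}\ \|g\|\,\Lambda\big(R\langle s,g\rangle/\|g\|\big)-o_P(R).\tag{9}$$

*The accuracy is determined by $\theta$.* In (7) take $g=\hat g$, bound the maximum below by its value at $\hat h$, and subtract (8). By convexity of $\Lambda$, for either sign of $\tau$,

$$\tau R\langle\hat h,f\rangle\le b\big[\Lambda(R(\theta+\tau/b))-\Lambda(R\theta)\big]+o_P(R)\le\tau R\,q\big(R(\theta+\tau/b)\big)+o_P(R).$$

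Take $\tau=\pm\varepsilon b_0$. Since $q$ is odd and nondecreasing and $\theta\ge0$, we obtain, for every $\varepsilon>0$,

$$q(R(\theta-\varepsilon))-o_P(1)\le\mathrm{acc}\le q(R(\theta+\varepsilon))+o_P(1).\tag{10}$$

*Proof of Theorem 4.3(a).* Here $\theta=|\langle s,g\rangle|$, so (10) is the claim.

*Proof of Theorem 4.3(b).* Write $e=e_{\mathcal D}$. Since $\hat g/b$ is a unit vector of $V_{\mathcal D}$, we have $\theta\le\sqrt{I_{\mathcal D}}$. This gives the upper bound.

For the lower bound, choose a unit vector $g_1$ in the top eigenspace with $\langle s,g_1\rangle=\sqrt e$. It belongs to $\mathcal E$. Since $b\le1$ and $\Lambda\ge0$, (9) gives

$$\Lambda(R\theta)\ge b\Lambda(R\theta)\ge\Lambda(R\sqrt e)-o_P(R).\tag{11}$$

On the event $\theta\ge\sqrt e-\varepsilon$, (10) gives $\mathrm{acc}\ge q(R(\sqrt e-2\varepsilon))-o_P(1)$.

On the complementary event we have $0\le\theta<\sqrt e-\varepsilon$. Convexity, monotonicity of $\Lambda$ on $[0,\infty)$, and (11) give

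$$\varepsilon R\,q(R(\sqrt e-\varepsilon))\le\Lambda(R\sqrt e)-\Lambda(R(\sqrt e-\varepsilon))\le\Lambda(R\sqrt e)-\Lambda(R\theta)\le o_P(R).$$

Thus $q(R(\sqrt e-2\varepsilon))\le o_P(1)$ on this event, and the same bound holds because $\mathrm{acc}\ge0$.

*Proof of Theorem 4.3(c).* We have $\omega\le\Lambda(r)\le\omega+|r|$. So (11) gives $b(\omega+R\|s\|)\ge\omega-o_P(R)$, and hence $b\to1$ in probability.

Let $\hat g_k$ be the coordinates of $\hat g$ in an orthonormal eigenbasis of $K$ on $V_{\mathcal D}$, with eigenvalues $\kappa_k\in(0,1]$. Since $\hat g\in\mathcal E$,

$$\sum_k(\kappa_k^{-1}-1)\,\hat g_k^2=1-b^2\to0 .$$

So the component of $\hat g$ outside the top eigenspace vanishes in probability. Therefore $\theta\le\sqrt e+o_P(1)$, and (10) gives the claim.

*Proof of Theorem 4.3(d).* Since $I_{\mathcal D}>e$, there is a unit eigenfunction $g_2$ with eigenvalue $\kappa\in(0,1)$ and $\langle s,g_2\rangle>0$. Put

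$$g=g_1\cos a+\sqrt\kappa\,g_2\sin a\in\mathcal E,\qquad c_1=\tfrac12\sqrt\kappa\,\langle s,g_2\rangle.$$

For small $a>0$, we have $\langle s,g\rangle\ge\sqrt e+c_1a$ and $1-a^2\le\|g\|\le1$. Therefore

$$\|g\|\,\Lambda\big(R\langle s,g\rangle/\|g\|\big)\ge(1-a^2)\Lambda(R\langle s,g\rangle)\ge\Lambda(R\sqrt e)+R\big[q_0c_1a-(C+\|s\|)a^2\big].$$

Fix $a$ so small that the bracket is a positive constant $c_2$. By (9),

$$\Lambda(R\theta)\ge\Lambda(R\sqrt e)+c_2R-o_P(R).$$

Since $\Lambda$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, this forces $\theta\ge\sqrt e+c_2-o_P(1)$. Now (10) gives the claim with $c=c_2^2$. ∎

*Proof of Theorem 4.5.* Lemmas 4.1 and 4.2 use only (2) and (3). For regression we have $F_{g_{\mathcal D}}=\theta_0f+o(1)$, so the derivation of (10) applies with $\theta=\theta_0$.

For classification, (2) shows that the linear map $g\mapsto F_g$ is bounded on $V_{\mathcal D}$, uniformly in $N$. Lemma 4.2 then gives $\max_hZ_g(h)=\|g\|\,\omega+O_P(R)$ uniformly on $\mathcal E$. By Lemma 4.1, $b\to1$ in probability.

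As in part (c), $\hat g\to g_{\mathcal D}$ after a joint change of sign of $\hat h$ and $\hat g$. Hence $F_{\hat g}=\theta_0f+o_P(1)$ in $L^2(\mu)$. So (7) holds at $g=\hat g$ with $\theta_0$ in place of $\langle s,\hat g\rangle$. Then (8) and (10) follow with $\theta=\theta_0/b\to\theta_0$. ∎

### A.4 Proof of Corollary 4.4

Condition (3) also holds for $\lfloor\rho N\rfloor$ samples, with $R$ replaced by $(\sqrt\rho+o(1))R$. The curve $q$ is unchanged. So, for every $\varepsilon>0$, the accuracy of regression lies between the two values $q(R(\sqrt\rho\,|\langle s,g\rangle|\pm\varepsilon))$, up to $o_P(1)$. Part (a) follows from Theorem 4.3(b) and the monotonicity of $q$.

For part (b), choose $c$ with $\sqrt{e_{\mathcal D}}<c<\sqrt\rho\,|\langle s,g\rangle|$. Put

$$\delta=N^{-1/4},\qquad \eta=\delta^{1/16},\qquad J=\lceil e^{c^2R^2/2}\rceil,\qquad J'=\lceil e^{R^2\delta^{-1/4}}\rceil .$$

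Let $x=(x',x'')$ be uniform on $\{\pm1\}^J\times\{\pm1\}^{J'}$, let $f=x_1'$, and let

$$\mathcal H=\big\{\pm\sqrt{1-\eta^2}\,x'_j\pm\eta\,x''_k:\ j\le J,\ k\le J'\big\},$$

with the two signs chosen independently. This backbone selects one feature and adds a small term that can fit noise.

We have $L=O(N\delta^{7/4})$, so (3) holds. The maximum absolute value of $n$ independent standard Gaussians is $(1+o(1))\sqrt{2\log n}$, in probability and in mean. Hence

$$\omega\gtrsim\eta\sqrt{\log J'}\asymp R\,\delta^{-1/16}\gg R,$$

and Theorem 4.3(c) applies.

The maximizations over $j$ and $k$ separate. Writing $W_j=W(x_j')$, we obtain

$$q(r)=\sqrt{1-\eta^2}\ \mathbb E\Big[\operatorname{sign}(r+W_1)\,\mathbf 1\big(|r+W_1|>\max_{2\le j\le J}|W_j|\big)\Big].$$

The maximum here is $cR+o_P(R)$. So $q(c'R)\to0$ for $0\le c'<c$, and $q(c'R)\to1$ for $c'>c$. Both claims follow. Note that the instance depends only on $c$. ∎

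### A.5 Proofs of Theorems 4.6 and 4.7

We first identify the principal transform. Let $\xi_t$ be the standardization of $\mathbf 1(y>t)$. For a measure $\nu$ on thresholds, put

$$K_\nu g=\int\langle g,\xi_t\rangle\,\xi_t\,\nu(dt),\qquad G_g(t)=\mathbb E_\Psi[g\mid y>t]-\mathbb E_\Psi[g\mid y\le t].$$

We consider two cases. In the *discrete case*, $\nu$ has mass $\lambda_m$ at $t_m$, so $K_\nu=K$. In the *continuous case*, $\Psi$ is as in Theorem 4.6 and $\nu$ is an atomless probability measure on $(0,T_{\max})$.

**Lemma A.1.** *The top eigenvalue of $K_\nu$ is simple and has a standardized nondecreasing eigenfunction. Let $g$ be standardized and nondecreasing. Assume that $g\in V_{\mathcal D}$ in the discrete case, and that $g$ is continuous on $[0,T_{\max}]$ in the continuous case. Then $g$ is this eigenfunction if and only if the measures $dg$ and $G_g\,d\nu$ are proportional.*

*Proof.* Write $K_\nu=UU^*$, where $Uu=\int u(t)\xi_t\,\nu(dt)$. The operator $U^*U$ on $L^2(\nu)$ has kernel $\langle\xi_t,\xi_{t'}\rangle\in(0,1]$, so it is compact.

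We use the Perron–Frobenius argument. Replacing $u$ by $|u|$ strictly increases the quadratic form unless $u$ has one sign. So every top eigenfunction of $U^*U$ has one sign, and by the eigenvalue equation it is nonzero almost everywhere. Two such functions cannot be orthogonal, so the top eigenvalue is simple. Likewise, any positive eigenfunction is a top one. If $u>0$ is the top eigenfunction, then $Uu$ is centered, is nondecreasing, and spans the top eigenspace of $K_\nu$.

Since $\operatorname{Cov}(g,\mathbf 1(y>t))=\Psi(t)(1-\Psi(t))\,G_g(t)$, we have

$$(K_\nu g)(y)=\int G_g(t)\big[\mathbf 1(y>t)-(1-\Psi(t))\big]\,\nu(dt).$$

Both $g$ and $K_\nu g$ are centered. In the discrete case both are constant on buckets of positive mass. In the continuous case both are continuous and $\Psi$ has full support. In either case, $K_\nu g=\kappa g$ holds if and only if $G_g\,d\nu=\kappa\,dg$.

Finally, $G_g>0$ because $g$ is nondecreasing and nonconstant. So if $g$ is an eigenfunction, then $U^*g$ is a positive eigenfunction of $U^*U$, and $\kappa$ is the top eigenvalue. ∎

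*Proof of Theorem 4.6.* Put $t(z)=\Psi^{-1}(\gamma(z))$, and let $\nu$ be the law of $t(z)$ for uniform $z$. The measure $\nu$ is atomless and determines $\gamma$. Let $g_\gamma$ be the eigenfunction given by Lemma A.1.

The rank-one projection on $\xi_{t(z)}$ has norm one and is norm-continuous in $z\in(0,1)$. Its Riemann sums therefore converge to $K_\nu$ in operator norm. These sums are multiples of the label operators for $M$ buckets.

The top eigenvalue of $K_\nu$ is simple and isolated, so $g_{\mathcal D}\to g_\gamma$ in $L^2(\Psi)$ up to sign. The sign is positive, because two nondecreasing functions have nonnegative covariance. Hence

$$\mathrm{Eff}(\gamma,s)=\frac{\langle s,g_\gamma\rangle^2}{\langle s,\bar y\rangle^2}.$$

By Lemma A.1, $g_\gamma=\bar y$ if and only if $\nu(dt)\propto dt/G(t)$, that is, if and only if $\gamma=\gamma^*$. This proves (a).

If $\gamma\ne\gamma^*$, then $g_\gamma$ and $\bar y$ are distinct unit vectors with nonnegative inner product. So they are linearly independent, and $\mathrm{Eff}(\gamma,\bar y)=\langle\bar y,g_\gamma\rangle^2<1$.

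Bounded centered functions are dense among centered functions. The functionals $\langle\cdot,g_\gamma\rangle$ and $\langle\cdot,\bar y\rangle$ are therefore linearly independent on them. Hence some bounded centered $s$ has $\langle s,g_\gamma\rangle=0$ and $\langle s,\bar y\rangle=1$. This proves (b). For this link $e_{\mathcal D}\to0$, so the instance of Appendix A.4 with $c=\sqrt\rho/2$ works for all large $M$. ∎

For equal frequency, $\nu=d\Psi$. The function $g=\sqrt{12}\,(\Psi-\frac12)$ has constant $G_g$, so Lemma A.1 gives $g_\gamma=g$, as stated in Section 5.

*Proof of Theorem 4.7.* The function $y_{\mathcal D}$ jumps by $w_{m+1}-w_m$ at $t_m$, and its mean gap at $t_m$ equals $G(t_m)$. Lemma A.1 gives (5).

The bound on the efficiency follows from $\operatorname{Var}y_{\mathcal D}\le\operatorname{Var}y$ and from $|\langle s,y_{\mathcal D}\rangle|\ge|\langle s,y\rangle|-\|s\|\,\|y-y_{\mathcal D}\|$. ∎

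### A.6 Proof of Theorem 4.8

Put $C_{mj}=\operatorname{Cov}(y_m,y_j\mid x)\ge0$ and $c_m=\sum_jC_{mj}\Delta_j>0$. Then

$$\lambda_m=\frac{\Delta_m\phi_m(1-\phi_m)}{c_m},\qquad \operatorname{Var}(\tilde y\mid x)=\sum_m\Delta_mc_m.$$

Fix $z\in\mathbb R^p$ and put $a_m=z^\top\nabla\phi_m/c_m$. The derivative of the loss in the direction $z$ is $-\sum_m\Delta_ma_m(y_m-\phi_m)$. Since $\mathbb E[y_m\mid x]=\phi_m$, we have

$$z^\top\mathbf Az=\mathbb E\sum_m\Delta_mc_ma_m^2.$$

Using $a_ma_j\le(a_m^2+a_j^2)/2$ and $C_{mj}\ge0$, we obtain

$$z^\top\mathbf Bz=\mathbb E\sum_{m,j}\Delta_m\Delta_jC_{mj}a_ma_j\le\mathbb E\sum_m\Delta_mc_ma_m^2=z^\top\mathbf Az .$$

This step is a discrete form of the variance inequality of Chernoff (1981) and Cacoullos (1982). By the Cauchy–Schwarz inequality,

$$z^\top\mathbf Qz=\mathbb E\,\frac{\big(\sum_m\Delta_mc_ma_m\big)^2}{\sum_m\Delta_mc_m}\le z^\top\mathbf Az .$$

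Finally, for $v$ in the range of $\mathbf Q$,

$$v^\top\mathbf A^{-1}\mathbf B\mathbf A^{-1}v\le v^\top\mathbf A^{-1}v=\max_z\big(2v^\top z-z^\top\mathbf Az\big)\le\max_z\big(2v^\top z-z^\top\mathbf Qz\big)=v^\top\mathbf Q^+v .\qquad∎$$
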